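# Exponential amplification of learning noise in public good games on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch-size expansion predicts that reinforcement learners who average over $\Omega$ rounds fluctuate about a stable fixed point with variance of order $1/\Omega$. We ask how large $\Omega$ must be in the optional public good game on an undirected network of $N$ identical players. We construct networks of bounded, though large, degree with a linearly stable fixed point whose spectral gap is bounded below independently of $N$, but whose predicted quasi-cycles have variance $e^{\Theta(N)}/\Omega$. The construction works at the parameters used by Bladon and Galla, and for all payoff parameters if memory loss is slow and sufficiently small relative to the intensity of choice. For all batch sizes up to $e^{cN}$, the long-run mean-square distance of the exact process from this fixed point is at least an inverse power of $\ln(3\Omega)$, up to a constant. Conversely, given a fixed spectral gap, an exponential batch size makes the expansion accurate on every network, over exponentially long runs started at the fixed point.

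## I. Introduction

Models of learning in games describe players who score their actions, discount the past, and favour the actions that have scored well [1]. Such players observe moves and not mixed strategies, so their adaptation is noisy. As in finite populations [2], noise can sustain oscillations about a fixed point that is deterministically stable. Galla computed the spectra of these quasi-cycles by letting players adapt once every $\Omega$ rounds and expanding in $\Omega^{-1/2}$ [3].

Bladon and Galla [4] extended this expansion to multi-player games and to arbitrary networks, and applied it to the optional public good game of Ref. [5]. On small hub-and-ring networks they found agreement with simulations at $\Omega=10$. Their results also suggest that a player's fluctuations depend on the degrees of her neighbours as well as on her own. This raises two questions. Does a moderate batch size suffice on every network, if the fixed point is well away from instability? And how much of the network must one know to estimate a player's fluctuations?

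Stable systems are known to be capable of amplifying noise strongly, through convective instability [6] or, more generally, non-normality [7,8]. The closest work is that of Fanelli et al. [9] and Nicoletti et al. [10], who found fluctuations growing exponentially along chains, using the linear-noise approximation and simulations. Their links are directed or asymmetrically weighted, as in the Hatano–Nelson model [11]. Yoshida et al. [12] found directional growth in a replicator equation whose payoff matrix orients a chain of strategies. The model of Ref. [4] offers none of these choices. Its links are undirected and unweighted, and all players use the same payoffs and learning rule. For pairwise network games there are even convergence conditions that depend on the degree and not on $N$ [13].

We show that the choice of graph alone produces exponential amplification in this model, at the parameters of Ref. [4] and in a wide further range. Both questions then have the worst possible answer. The necessary batch size is exponential in $N$, and players with identical surroundings up to a distance of order $N$ have exponentially different predicted variances. We also prove a lower bound for the exact nonlinear process. Stability means linear stability throughout.

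Section II defines the model, and Sec. III proves an upper bound valid on all networks. Section IV states the main theorem and describes the network. Its deterministic and stochastic features are established in Secs. V and VI, and Sec. VII concludes.

## II. Model and definitions

### A. Public good game

Players occupy the nodes of a finite undirected graph. Each may contribute one unit (C), defect (D) or abstain (L). Suppose that $n_C$ of the neighbours $\partial i$ of player $i$ contribute and $n_D$ defect, and put

$$\nu=n_C+n_D,\qquad U_i=(U_i^C,U_i^D)=\frac{(n_C,n_D)}{1+\nu}.$$

The payoffs of Ref. [4] are then

$$\pi_C=r-1-rU_i^D,\qquad \pi_D=rU_i^C,\qquad \pi_L=\sigma,$$

where $0<\sigma<r-1$.

### B. Reinforcement learning

Player $i$ uses action $s$ with probability $x_{i,s}\propto e^{\beta q_{i,s}}$. After $\Omega$ independent rounds she multiplies each score $q_{i,s}$ by $1-\lambda$ and adds the average payoff that $s$ would have earned. Here $\beta>0$ and $0<\lambda\le1$. Time $t$ counts these updates.

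Only differences of scores matter. We define $v_i=(v_i^C,v_i^D)$ by

$$\lambda(q_{i,C}-q_{i,L})=r-1-\sigma-rv_i^D,\qquad \lambda(q_{i,D}-q_{i,L})=rv_i^C-\sigma .$$

With $\kappa=\beta/\lambda$, the process is exactly

$$x_{i,C}:x_{i,D}:x_{i,L}=e^{\kappa(r-1-\sigma-rv_i^D)}:e^{\kappa(rv_i^C-\sigma)}:1, \tag{1}$$

$$v(t+1)=(1-\lambda)v(t)+\lambda\Phi(v(t))+\lambda\xi(t). \tag{2}$$

Here $\Phi_i(v)=\mathbb E\,U_i$, and $\xi_i$ is the batch average of $U_i-\Phi_i$. Given the past, $\xi(t)$ has mean zero and covariance $\mathcal B(v(t))/\Omega$, where $\mathcal B$ is the covariance matrix of $U$ in one round.

The triangle $v_i^C,v_i^D\ge0$, $v_i^C+v_i^D\le1$ is invariant and attracting, and it contains the state with all scores zero. Initial states are taken in this triangle. On it all action probabilities are bounded below, and $v_i\mapsto x_i$ is bi-Lipschitz. We write $p_i=x_{i,C}+x_{i,D}$ for the probability of participating.

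### C. Batch-size expansion

Let $v^*=\Phi(v^*)$ be a fixed point of the deterministic limit, and put

$$H=D\Phi(v^*),\qquad J=(1-\lambda)I+\lambda H.$$

The expansion replaces (2) by $\delta(t+1)=J\delta(t)+\lambda\xi(t)$, where $\delta=v-v^*$ and the noise is white with covariance $\mathcal B(v^*)/\Omega$. Its stationary spectral matrix is

$$\frac1\Omega\,(s-H)^{-1}\mathcal B(v^*)\big[(s-H)^{-1}\big]^\dagger,\qquad s=s(\omega)=\frac{e^{i\omega}-1+\lambda}{\lambda}. \tag{3}$$

Converting to mixed strategies by the derivative of (1) gives the spectra studied in Ref. [4]. Let $P_i(\omega)$ be the sum of the three power spectra of player $i$. Its average $V_i$ over $\omega\in[-\pi,\pi]$ is her predicted variance.

We write $\|\cdot\|$ for the maximum norm and its operator norm. The positive constants $c$ and $K$ may change from line to line, and never depend on $N$ or $\Omega$.

## III. Batch-size expansion on general networks

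**Lemma 1.** *On every network, and for all $v$, $\|D\Phi(v)\|\le r\kappa$. Moreover, $D\Phi$ and each entry of $\mathcal B$ are Lipschitz in the maximum norm, with constants independent of the network.*

*Proof.* Let $W$ be a function of the actions and let $\|\delta\|\le1$. The derivative of $\mathbb EW$ along $\delta$ is $\sum_j\mathrm{Cov}(\theta_j,W)$, where $\theta_j$ equals $-r\kappa\delta_j^D$, $r\kappa\delta_j^C$ or $0$ when $j$ plays C, D or L. Its modulus is at most $r\kappa\sum_jp_j\,\mathbb E\,\mathrm{osc}_jW$, where $\mathrm{osc}_j$ is the oscillation over $j$'s action.

Let $\nu_{-j}$ count the participants in $\partial i\setminus\{j\}$. For $j\in\partial i$, each component of $U_i$ has oscillation at most $1/(2+\nu_{-j})$, and

$$\sum_{j\in\partial i}p_j\,\mathbb E\frac1{2+\nu_{-j}}=\mathbb E\frac{\nu}{1+\nu}\le1 .$$

Taking $W$ to be a component of $U$ bounds $D\Phi$. Taking a product of two components gives the claim about $\mathcal B$.

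For second derivatives, write

$$\Phi_i^C=\sum_{j\in\partial i}x_{j,C}\int_0^1(1-u)\prod_{l\in\partial i\setminus\{j\}}(1-up_l)\,du,$$

and similarly for $\Phi_i^D$. The first two derivatives of $x_{j,C}$ and $x_{j,D}$ are $O(p_j)$. With $\bar\nu=\sum_{j\in\partial i}p_j$, second derivatives along unit vectors are therefore at most $K\bar\nu\int_0^1(1+u\bar\nu)^2e^{-u(\bar\nu-3)}du\le5e^3K$. ∎

**Theorem 1.** *Let $v^*$ be a fixed point on any network of $N$ players, with $\Gamma=\sum_{t\ge0}\|J^t\|<\infty$. Let $T\ge1$ and $\ell=\ln(4NT\Omega)$, and suppose that $\Omega\ge K\Gamma^4\ell$. Start the exact process and the expansion at $v^*$. Up to time $T$, all their two-time second moments of $x-x^*$ differ by at most $K\Gamma^4(\ell/\Omega)^{3/2}$.*

*If the spectral radius of $J$ is at most $\rho<1$, then $\Gamma\le K_\rho^N$, with $K_\rho$ independent of the network. If in addition all players agree at $v^*$, then $\Gamma\le K_\rho\sqrt N$ on regular networks and $\Gamma\le K_\rho$ on complete ones.*

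*Proof.* Put $\varepsilon=\sqrt{\ell/\Omega}$. By Hoeffding's inequality, $\|\xi(t)\|\le\varepsilon$ for all $t<T$, except with probability $\Omega^{-2}$. Let $y(t)=\lambda\sum_{\tau<t}J^{t-1-\tau}\xi(\tau)$. For the exact process, Lemma 1 gives

$$\|\delta(t)-y(t)\|\le K\Gamma\max_{\tau<t}\|\delta(\tau)\|^2 .$$

Outside the exceptional event, induction yields $\|\delta\|\le2\Gamma\varepsilon$ and $\|\delta-y\|\le K\Gamma^3\varepsilon^2$. On that event, $\|\delta\|\le1$ and $\|y\|\le\Gamma$. The second moments of $\delta$ and $y$ thus differ by at most $K\Gamma^4\varepsilon^3$.

The second moments of $y$ are those of the expansion with $\mathcal B(v^*)$ replaced by $\mathbb E\mathcal B(v(\tau))$. By Lemma 1 this costs at most $K\Gamma^3\varepsilon/\Omega$. Converting to $x$ costs $K\Gamma^3\varepsilon^3$.

For an $m\times m$ matrix with eigenvalues $z_j$, telescoping and the Cayley–Hamilton theorem give

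$$(z-J)^{-1}=\sum_{k=1}^m\frac{\prod_{j<k}(J-z_j)}{\prod_{j\le k}(z-z_j)}. \tag{4}$$

Cauchy's formula on $|z|=(1+\rho)/2$ now gives $\Gamma\le K_\rho^N$. In the regular case, $H$ is the tensor product of the normalised adjacency matrix and a bounded $2\times2$ matrix. An orthogonal change of basis splits $J$ into $2\times2$ blocks, to which (4) applies. Returning to the maximum norm costs a factor $\sqrt{2N}$. On a complete graph it costs only a constant, because the adjacency matrix has just two spectral projections, each of norm at most 2. ∎

If $r\beta<\lambda$, Lemma 1 bounds $\Gamma$ uniformly over all networks. Amplification that grows with $N$ therefore requires a lower bound on $\beta/\lambda$.

## IV. An amplifying network

### A. Main result

**Theorem 2.** *Let $0<\lambda\le0.005$, and assume one of the following:*

*(a) $r=1.8$, $\sigma=0.5$ and $\beta=20\lambda$;*

*(b) $0<\sigma<r-1$, and $\beta/\lambda$ exceeds a constant $\kappa_0(r,\sigma)$.*

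*For all large $n$ there is a connected undirected network with $N=\Theta(n)$ players and degrees bounded independently of $n$, which has a fixed point $v^*$ with these properties.*

*(i) All eigenvalues of $J$ have modulus at most $1-\lambda/3$.*

*(ii) At least $cN$ players have $V_i\ge e^{cN}/\Omega$. The amplification is confined to a band of nonzero frequencies: every player has $P_i(\omega)\le K/\Omega$ unless $\lambda/2<|\omega|<5\lambda$.*

*(iii) There are players $i,j$ with isomorphic neighbourhoods up to distance $cN$ and $V_i/V_j\ge e^{cN}$.*

*(iv) For each $1\le\Omega\le e^{cN}$ there is a $T\le K\ln(3\Omega)$ such that, from every initial state, the exact process satisfies*

$$\frac1{N(T+1)}\sum_{t=0}^T\sum_i\mathbb E\,|x_i(t)-x_i^*|^2\ \ge\ \frac{c}{(\ln3\Omega)^K}.$$

Case (a) includes $\beta=0.1$, $\lambda=0.005$, the values used for networks in Ref. [4]. Since $H$ has trace zero, no network has spectral radius below $1-\lambda$. The gap in (i) is thus within a factor of three of the largest possible.

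Mixed strategies are bounded, so by (ii) the predicted variances cannot be even approximately correct until $\Omega$ is exponential in $N$. Theorem 1 shows that $\Omega\ge e^{KN}$ suffices for $T\le\Omega$. At a fixed spectral gap $\lambda/3$, the worst-case batch size is therefore $e^{\Theta(N)}$. The bound in (iv) applies to every time window, and hence to every stationary distribution.

### B. Construction

The network is a chain of $n$ layers, each made of $M$ cells. A cell contains four *groups*: $k_A$ players of type A, $k_B$ of type B, $\lfloor\eta_XM\rfloor$ of type X and $\lfloor\eta_YM\rfloor$ of type Y. The links are as follows.

- Each X is linked to every A and every B in its cell.
- Each Y is linked to every B in its cell.
- Each A in layer $k$ is linked to every B in layer $k+1$.

Two groups of type Z close the chain and count as layers $0$ and $n+1$. The first is linked to every B in layer 1, and the second to every A in layer $n$.

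```
       Y               Y
       |               |
 Z === B -- X -- A === B -- X -- A === ... === Z
```

Single lines stay within a cell, and double lines join all cells. The constants are chosen in Appendices A and B. In case (b), each cell has four additional groups, which play the same role as type Z in the proof. The integer $M$ will be large, but independent of $n$.

The chain acquires a direction for the following reason. Suppose that a share $\varphi$ of a player's many participating neighbours contribute. An extra contributor shifts this share in proportion to $1-\varphi$, and an extra defector in proportion to $-\varphi$. At our fixed point, participating A and B players almost always defect, while participating X players almost always contribute. A signal moving right thus picks up the factor $\varphi_B(1-\varphi_A)$, and one moving left picks up $\varphi_A(1-\varphi_B)$. The Y players make $\varphi_B$ much larger than $\varphi_A$.

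## V. Deterministic features

### A. The limit of large hubs

We call players of types A, B and Z *hubs*, since their degrees grow with $M$. A state is *uniform* if players of the same type and layer agree. The map $\Phi$ preserves uniform states, and converges on them to a map $\Phi^0$ as $M\to\infty$. For X and Y nothing depends on $M$. For a hub, the law of large numbers gives

$$\Phi^0_i=\lim_{M\to\infty}\frac{\sum_{j\in\partial i}(x_{j,C},x_{j,D})}{\sum_{j\in\partial i}p_j}. \tag{5}$$

By (1), a player in state $(\varphi,1-\varphi)$ has

$$x_C=fp,\qquad f=\frac1{1+e^\kappa},\qquad \frac p{1-p}=\frac{e^{\kappa(r\varphi-\sigma)}}{1-f}. \tag{6}$$

Place A, B and Z in such states, with $\varphi=\varphi_A,\varphi_B,f$ respectively. Place X and Y at $(fQ,(1-f)Q)$, where $Q=\mathbb E[\nu/(1+\nu)]$ is computed from their own neighbours. Call this state $v^0$.

Put $m_A=k_Ap_A$ and $m_B=k_Bp_B$. Give the left and right Z groups the sizes $\lfloor Mm_A/p_Z\rfloor$ and $\lfloor Mm_B/p_Z\rfloor$, so that they supply as many participants as the missing layers would. Write $\chi_X(\varphi)=(1-\varphi)x_{X,C}-\varphi x_{X,D}$, and likewise for Y. By (5), $v^0$ is a fixed point of $\Phi^0$ if

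$$\eta_X\chi_X(\varphi_A)=(\varphi_A-f)m_B,\qquad \eta_X\chi_X(\varphi_B)+\eta_Y\chi_Y(\varphi_B)=(\varphi_B-f)m_A. \tag{7}$$

We use these equations to define $\eta_X$ and $\eta_Y$.

The matrix $H_0=D\Phi^0(v^0)$ is block triangular. Its rows for the coordinate $v^C+v^D$ of a hub vanish, by (5). Its rows for the coordinate $(1-f)v^C-fv^D$ of types X, Y and Z involve only those hub coordinates. Indeed, by (6) this component of $\Phi^0$ vanishes whenever all hubs have $v^C+v^D=1$.

Four coordinates per layer remain. Let $A_k,B_k$ be the perturbations of $\varphi$ for types A and B, and $X_k,Y_k$ those of $Q$ for types X and Y. On these, $H_0$ acts by

$$\begin{aligned}
A_k'&=-g_{AX}X_k-g_{AB}B_{k+1}, & X_k'&=g_{XA}A_k+g_{XB}B_k,\\
B_k'&=-g_{BA}A_{k-1}-g_{BX}X_k-g_{BY}Y_k,\quad & Y_k'&=g_{YB}B_k,
\end{aligned} \tag{8}$$

with $A_0=B_{n+1}=0$. The coefficients are positive and are computed in Appendix A. Define

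$$\begin{aligned}
L_A&=g_{AX}g_{XA}, & L_B&=g_{BX}g_{XB}+g_{BY}g_{YB},\\
\Lambda_1&=L_A+L_B-g_{AB}g_{BA},\quad & \Lambda_0&=L_Ag_{BY}g_{YB},\\
F_+&=g_{AX}g_{XB}g_{BA}, & F_-&=g_{AB}g_{BX}g_{XA}.
\end{aligned}$$

The appendices show that in both cases we can arrange $\eta_X,\eta_Y>0$ and

$$\begin{gathered}
8.70<\Lambda_1<8.75,\qquad L_A+L_B<11.5,\qquad 13.8<\Lambda_0<13.9,\\
11.4<F_+<11.5,\qquad 0<F_-<0.44.
\end{gathered} \tag{9}$$

### B. Stability and gain

We use the weighted norm $\|u\|_{(5)}=\max_k5^{-k}\|u_k\|$, where $u_k$ is the part of $u$ in layer $k$. Such weights are the standard tool for asymmetric chains [7,11]. We also consider the chain extended to all $k\in\mathbb Z$. A shift-invariant matrix on it acts on waves $e^{iqk}$ through a finite matrix, its *symbol*.

**Lemma 2.** *Assume (9).*

1. *In the weighted norm, $(s-H_0)^{-1}$ is bounded uniformly in $n$ and $s$ on the region $|1-\lambda+\lambda s|\ge1-\lambda/3$.*
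2. *In the maximum norm, it is uniformly bounded for $s=s(\omega)$ with $|\omega|\le\lambda/2$ or $5\lambda\le|\omega|\le\pi$. This also holds on the infinite chain.*
3. *For some real $q$, the symbol of $H_0$ has an eigenvalue with real part greater than 1.*

*Proof.* In the region of part 1, either $|s|\ge5$ or

$$\operatorname{Re}s\ge\frac23-\frac{\lambda|s|^2}{2(1-\lambda)}\ge\frac23-\frac{25}{398}>0.6 .$$

Thus $s$ and $s^2+L_B$ stay away from zero. A Neumann series handles large $|s|$, so we may take $s$ bounded.

To solve $(s-H_0)u=h$, first solve for the two triangular sets of coordinates. Then eliminate $X_k$, $Y_k$ and $B_k$ using (8). These operations are local and bounded in both norms. They leave

$$\Pi(s)A_k-F_+A_{k-1}-F_-A_{k+1}=\tilde h_k,\qquad \Pi(s)=s^3+\Lambda_1s+\frac{\Lambda_0}s, \tag{10}$$

where $\tilde h$ is bounded by a multiple of $h$. In layer $n$, $\Lambda_1$ is replaced by $L_A+L_B$. The lower bounds below hold for either value.

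Put $\zeta=s+\sqrt{\Lambda_0}/s$ and $\theta=\Lambda_1-2\sqrt{\Lambda_0}>1.2$. Then

$$\Pi=s(\zeta^2+\theta),\qquad |\zeta^2+\theta|^2=(|\zeta|^2-\theta)^2+4\theta(\operatorname{Re}\zeta)^2,$$

and $\operatorname{Re}\zeta=(1+\sqrt{\Lambda_0}/|s|^2)\operatorname{Re}s$. For $\operatorname{Re}s>0$ this gives

$$|\Pi|\ge4\sqrt\theta\,\Lambda_0^{1/4}\operatorname{Re}s\ge8\operatorname{Re}s .$$

For $|s|\ge5$ the triangle inequality gives $|\Pi|>60$. Throughout the region, therefore, $|\Pi|\ge4.8$, while $F_+/5+5F_-<4.5$. Equation (10) is diagonally dominant in the weighted norm, which proves part 1.

For part 2, note that $|s(\omega)|^2=1+4(1-\lambda)\lambda^{-2}\sin^2(\omega/2)$. If $|\omega|\ge5\lambda$, then $|s|\ge5$. If $|\omega|\le\lambda/2$, then $1\le|s|^2\le1.25$ and $\operatorname{Re}s>0.99$. Factorising $\zeta^2+\theta$ then gives $|\Pi|\ge|s|(\operatorname{Re}\zeta)^2>15$. Since $F_++F_-<12$, equation (10) is now diagonally dominant without weights.

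Finally, (9) gives

$$|\Pi(1+2i)|=\frac{|\Lambda_0-7-3\Lambda_1+(4\Lambda_1-24)i|}{\sqrt5}<10<F_+-F_- .$$

So $\Pi(1+2i)$ lies strictly inside the ellipse $\{F_+e^{-iq}+F_-e^{iq}\}$. As $u$ increases from 1, $\Pi(u+2i)$ tends to infinity and must cross the ellipse. At the crossing, $A_k=e^{iqk}$ solves (10) with zero right-hand side. ∎

### C. Hubs of finite degree

On uniform states, each component of $\Phi$ is one of finitely many functions of boundedly many variables, whatever $n$ is. By the Lipschitz bound in Lemma 1, their convergence as $M\to\infty$ holds in $C^1$ on compact sets.

Apply Lemma 2 at $s(0)=1$. For large $M$, the map

$$v\mapsto v+(I-H_0)^{-1}(\Phi(v)-v)$$

is a contraction of a small ball about $v^0$, and it moves the centre by $o(1)$. This gives a fixed point $v^*=v^0+o(1)$, uniformly in $n$. On the infinite chain it gives a fixed point $v^\infty$, which is shift-invariant by uniqueness.

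The two fixed points nearly agree away from the ends:

$$\|v_k^*-v_k^\infty\|\le Ke^{-\alpha\min(k,\,n+1-k)} \tag{11}$$

for some $\alpha>0$. To see this, let $w$ equal $v^\infty$ on layers $1,\dots,n$ and $v^0$ on the two end groups. Then $(I-\bar H)(v^*-w)=\Phi(w)-w$, where $\bar H=H_0+o(1)$ is an average of Jacobians. The right-hand side is supported on layers $0,1,n,n+1$. Conjugating $\bar H$ by the weights in (11) changes it by $O(\alpha)$, so $I-\bar H$ keeps a bounded inverse when $\alpha$ is small.

We must also treat perturbations that are not uniform. At $v^*$, the full space splits into three $H$-invariant subspaces.

- On uniform vectors, $H=H_0+o(1)$ in both norms.
- On vectors summing to zero within every group, $H=0$.
- On vectors constant on groups and summing to zero over each type in each layer, the contributions of links between layers cancel. In each cell, $H$ acts as one diagonal layer block of $H_0+o(1)$. The proof of Lemma 2 with $n=1$ covers this block.

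The projections onto these subspaces act within layers and have norm at most 2. By a Neumann series, parts 1 and 2 of Lemma 2 hold for the full matrix $H$ once $M$ is large. Part 3 persists at $v^\infty$ by continuity. We fix such an $M\ge2$, which bounds the degrees. Part 1 proves Theorem 2(i).

## VI. Stochastic features

### A. Noise correlations

The noise is generated by the players themselves, so we must check that it excites the amplified modes. Members of a group $g$ share a neighbourhood $\partial g$ and an observation $U_g$. Distinct groups have distinct neighbourhoods. From now on, vectors constant on groups are written with one pair of entries per group.

**Lemma 3.** *In any state, and for any coefficients $a_g\in\mathbb R^2$, the variable $W=\sum_ga_g\cdot U_g$ satisfies*

$$\operatorname{Var}W\ge c\sum_g|a_g|^2,\qquad \ln\mathbb E\,e^{W-\mathbb EW}\le K\sum_g|a_g|^2 .$$

*Proof.* The bounded-differences inequality [14] bounds the logarithm by $\frac18\sum_j(\sup\mathrm{osc}_jW)^2$. Since degrees are bounded, this proves the second claim.

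For the first, use Hoeffding's orthogonal decomposition $W=\sum_IW_I$. Here $W_I$ depends only on the actions of the players in $I$, and has mean zero in each of them. Take $I=\partial g$, and form the alternating sum of $a_g\cdot U_g$ over the profiles in $\{C,L\}^I$. This annihilates every component except the one indexed by $I$, and equals $\pm a_g^C/(|I|+1)$. The profiles in $\{D,L\}^I$ give $a_g^D$ in the same way.

Each profile has probability bounded below, so $\|(a_g\cdot U_g)_I\|_{L^2}\ge c|a_g|$. The other contributions to $W_I$ come from strictly larger neighbourhoods. Hence

$$|a_g|\le K\|W_{\partial g}\|_{L^2}+K\sum_{\partial g'\supsetneq\partial g}|a_{g'}| .$$

Chains of neighbourhoods have bounded length, and each neighbourhood is comparable with boundedly many others. Iterating, squaring and summing gives $\sum_g|a_g|^2\le K\sum_g\|W_{\partial g}\|_{L^2}^2\le K\operatorname{Var}W$. ∎

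### B. Predicted quasi-cycles

Let $J_\infty$ be the Jacobian at $v^\infty$, acting on vectors constant on groups. Its symbol $\hat J(q)$ has a fixed size $m\times m$. Let $R$ be the largest spectral radius of $\hat J(q)$ over real $q$. By Sec. V, $R>1$. We claim that

$$\|J_\infty^t\|\le K(t+1)^{m+1}R^t, \tag{12}$$

and that in each layer some row of $J_\infty^t$ has squared Euclidean length at least

$$\frac{R^{2t}}{m(2t+1)}. \tag{13}$$

For (12), apply (4) and Cauchy's formula to $\hat J(q)$ on the circle $|z|=R(1+1/(t+1))$. The entries of $J_\infty^t$ are Fourier coefficients of $\hat J(q)^t$, and each row has at most $m(2t+1)$ nonzero entries. For (13), choose $q$ attaining $R$. Then $\hat J(q)^t$ has Frobenius norm at least $R^t$. It is a sum of $2t+1$ blocks of $J_\infty^t$ multiplied by phases, so Cauchy–Schwarz gives the claim.

The stationary covariance of the expansion is

$$\frac{\lambda^2}\Omega\sum_{t\ge0}J^t\mathcal B(v^*)(J^t)^{\mathsf T}.$$

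Keep only the term $t=\lfloor\epsilon n\rfloor$, with $\epsilon>0$ small. By (11), rows of $J^t$ in the middle third of the chain differ from those of $J_\infty^t$ by at most $K^te^{-\alpha n/4}\le1$. Lemma 3 and (13) give $V_i\ge e^{cN}/\Omega$ for at least one player in each of these layers.

The entries of $\mathcal B$ are bounded by 1. So (3) and the unweighted resolvent bound give $P_i(\omega)\le K/\Omega$ outside the stated band. This proves (ii).

The weighted bound shows that a row of $(s(\omega)-H)^{-1}$ in layer $k$ has absolute sum at most $K5^k$. Hence $V_j\le K25^k/\Omega$ in that layer. Compare an amplified player in layer $\lfloor n/2\rfloor$ with her counterpart in layer $k=\lfloor\epsilon'n\rfloor$, where $\epsilon'$ is small. Their neighbourhoods agree up to distance $k-1$, and the ratio of their variances is exponential in $N$. This proves (iii).

### C. The exact process

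We run two independent copies $v,v'$ from the same initial state. We show that, if both stayed close to the fixed point, their difference would outgrow the state space. Following linear growth for a logarithmic time is a familiar route to nonlinear instability [15].

Let $T=\lceil K_0\ln3\Omega\rceil$, with $K_0$ chosen below. If $\Omega\le e^{cN}$ and $c$ is small, then $T\le n/4$. Fix a layer $k_0$ in the middle third, and consider the cone

$$\mathcal C=\{(k,t):0\le t\le T,\ |k-k_0|\le T-t\}.$$

The difference $\Delta=v-v'$ starts at zero and stays constant on groups. Its linear approximation on $\mathcal C$ is

$$y(t)=\lambda\sum_{\tau<t}J_\infty^{t-1-\tau}\big(\xi(\tau)-\xi'(\tau)\big).$$

Choose a coordinate in layer $k_0$ for which (13) holds with $t=T-1$. Let $y_*$ and $\Delta_*$ be that coordinate of $y(T)$ and $\Delta(T)$. Let $S^2$ be $\Omega^{-1}$ times the sum of the squared lengths of the corresponding rows of $I,J_\infty,\dots,J_\infty^{T-1}$.

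Apply Lemma 3 conditionally at each update. It gives $\mathbb Ey_*^2\ge cS^2$ and $\mathbb Ee^{uy_*}\le e^{Ku^2S^2}$ for real $u$. In particular, $\mathbb Ey_*^4\le KS^4$. By the Paley–Zygmund inequality there is a $c_1>0$, independent of $T$, such that

$$|y_*|\ge c_1R^T/\sqrt{T\Omega} \tag{14}$$

with probability at least $2c_1$.

The cone contains $O(T^2)$ components of $\xi-\xi'$. By Chebyshev's inequality, all are at most $KT/\sqrt\Omega$ in modulus, except with probability $c_1$. This bound and (14) therefore hold together with probability at least $c_1$.

Suppose that, on this event, both copies stay within $\eta$ of $v^\infty$ throughout $\mathcal C$. By Lemma 1, the error in each linearised step is at most $K\eta$ times the local size of $\Delta$. Put $b=m+1$ and $E=\max_{\mathcal C}R^{-t}\|\Delta_k(t)\|$. Then (12) gives

$$E\le KT^{b+2}\Omega^{-1/2}+K\eta T^{b+1}E,\qquad |\Delta_*-y_*|\le K\eta T^{b+1}R^TE .$$

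Choose $\eta=c_2T^{-2b-4}$ with $c_2$ small. The first inequality gives $E\le2KT^{b+2}\Omega^{-1/2}$. The second, with (14), then gives

$$|\Delta_*|\ge\frac{c_1R^T}{2\sqrt{T\Omega}} .$$

For $K_0$ large this exceeds 1, which is impossible.

Each copy therefore departs from $v^\infty$ by more than $\eta$ somewhere in $\mathcal C$, with probability at least $c_1/2$. By (11), $v^*$ and $v^\infty$ differ there by at most $Ke^{-\alpha n/12}\le\eta/2$. Thus

$$\sum_{(k,t)\in\mathcal C}\mathbb E\,\|v_k(t)-v_k^*\|^2\ge c_1\eta^2/8 .$$

Sum over $k_0$ in the middle third, noting that each $(k,t)$ lies in at most $2T+1$ cones. After converting to mixed strategies, the average in (iv) is at least $cT^{-4b-10}$. This completes the proof of Theorem 2. ∎

## VII. Conclusion and outlook

The batch-size expansion is correct on each fixed network as $\Omega\to\infty$. In the parameter ranges of Theorem 2, however, the batch size it requires is exponential in $N$ in the worst case, even with bounded degrees and a nearly optimal spectral gap. Players in different positions settle on different strategies, and this is enough to turn an undirected network into a directional amplifier. The quantity $\Gamma$ of Theorem 1 gives a test of accuracy that the eigenvalues alone do not.

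Several questions remain. Our degree bound is large and has not been made explicit, and it would be interesting to find examples small enough for experiments. We have not shown that the fixed point is unique or globally attracting. We also do not know whether the logarithm in Theorem 2(iv) can be removed, or at which value of $\beta/\lambda$ exponential amplification first becomes possible.

## Appendix A: Coefficients, and case (a)

Put $\gamma=r\kappa$ and

$$\Sigma_A=m_B+\eta_Xp_X,\qquad \Sigma_B=m_A+\eta_Xp_X+\eta_Yp_Y.$$

For types X and Y, equation (1) gives

$$\psi(\varphi):=-\frac{\partial\chi(\varphi)}{\partial Q}=\gamma(1-f)x_C\big[(1-\varphi)(1-x_C)+\varphi x_D\big]+\gamma fx_D\big[(1-\varphi)x_C+\varphi(1-x_D)\big].$$

Differentiating (5), with $dp/d\varphi=\gamma p(1-p)$, we find

$$g_{AX}=\frac{\eta_X\psi_X(\varphi_A)}{\Sigma_A},\qquad g_{BX}=\frac{\eta_X\psi_X(\varphi_B)}{\Sigma_B},\qquad g_{BY}=\frac{\eta_Y\psi_Y(\varphi_B)}{\Sigma_B},$$

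$$g_{AB}=\frac{\gamma(\varphi_A-f)m_B(1-p_B)}{\Sigma_A},\qquad g_{BA}=\frac{\gamma(\varphi_B-f)m_A(1-p_A)}{\Sigma_B}.$$

Differentiating $Q$ gives

$$g_{XA}=\gamma m_A(1-p_A)w_{XA},\qquad w_{XA}=\mathbb E\frac1{(1+\nu')(2+\nu')},$$

where $\nu'$ counts the participating neighbours of an X other than one given A. The formulas for $g_{XB}$ and $g_{YB}$ are analogous.

In case (a), $\gamma=36$ and $f<2.1\times10^{-9}$. Choose

$$k_A=3125,\quad p_A=1/12500,\qquad k_B=1,\quad p_B=3/10 .$$

Then (6) gives $\varphi_A=0.015739$ and $\varphi_B=0.254242$. We have $Q_Y=0.15$ and $w_{YB}=1/2$, while

$$Q_X=1-\int_0^1(1-p_Bu)(1-p_Au)^{k_A}du,$$

$$w_{XB}=\int_0^1u(1-p_Au)^{k_A}du,\qquad w_{XA}=\int_0^1u(1-p_Bu)(1-p_Au)^{k_A-1}du .$$

Replacing the power by $e^{-u/4}$ causes a relative error below $1.1\times10^{-5}$ in the first two integrals, and below $10^{-4}$ in the third. The integrals $\int_0^1u^je^{-u/4}du$ for $j=0,1,2$ are $0.884797$, $0.423984$ and $0.276672$. Hence $Q_X=0.24240$, $w_{XB}=0.4240$ and $w_{XA}=0.3410$.

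By (1), $(x_C,x_D)$ is $(0.0614,\,4.3\times10^{-5})$ for X and $(0.6456,\,1.6\times10^{-5})$ for Y. Equation (7) gives $\eta_X=0.0781$ and $\eta_Y=0.1246$, so that $\Sigma_A=0.3048$ and $\Sigma_B=0.3352$. To within one unit in the last digit, the coefficients are:

| $g_{AX}$ | $g_{AB}$ | $g_{BA}$ | $g_{BX}$ | $g_{BY}$ | $g_{XA}$ | $g_{XB}$ | $g_{YB}$ |
|---|---|---|---|---|---|---|---|
| 0.5234 | 0.3904 | 6.825 | 0.3606 | 2.283 | 3.069 | 3.205 | 3.780 |

They give $\Lambda_1\approx8.726$, $L_A+L_B\approx11.39$, $\Lambda_0\approx13.86$, $F_+\approx11.45$ and $F_-\approx0.432$. All the inequalities (9) hold throughout the stated error ranges.

## Appendix B: Case (b)

Add four groups to each cell. Two of them, $Z_1$ and $Z_2$, have $M^2$ players each and are completely linked to one another. The other two, $Z_X$ and $Z_Y$, have sizes independent of $M$. Both are completely linked to $Z_1$, and respectively to the X and the Y players of the cell.

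All the new players are hubs, and all but a vanishing fraction of their neighbours are hubs. As $M\to\infty$ they therefore behave like type Z. They sit at $(f,1-f)$, and both their coordinates belong to the triangular part of $H_0$. Neighbourhoods of distinct groups remain distinct. Equations (7) and (8), the formulas of Appendix A, and Secs. V and VI apply unchanged.

It remains to satisfy (9). Let $Q_*=(r-1-\sigma)/r\in(0,1)$. Take a Poisson variable $\nu$ with $\mathbb E[\nu/(1+\nu)]=Q_*$, and put $w_*=\mathbb E[1/((1+\nu)(2+\nu))]$. Let $\kappa\to\infty$, and choose

$$\varphi_A=0.1/\gamma,\qquad \varphi_B=18/\gamma .$$

By (6), $p_A$, $p_B$ and $p_Z$ are $O(e^{-\kappa\sigma})$. We can thus choose integers $k_A,k_B$ with $\gamma w_*m_A\to32$ and $\gamma w_*m_B\to12.7$.

As $Z_X$ grows, $Q_X$ increases from $O(1/\gamma)$ towards 1 in exponentially small steps. The same holds for $Z_Y$ and $Q_Y$. Choose their sizes so that

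$$\gamma(Q_*-Q_X)\to0,\qquad \gamma(Q_*-Q_Y)\to\ln(0.962/0.038).$$

Then $x_{X,C}\to1/2$ and $x_{Y,C}\to0.962$, while both defection probabilities are exponentially small. The numbers of participating neighbours of X and Y converge in law to $\nu$, so $w_{XA},w_{XB},w_{YB}\to w_*$.

Equation (7) gives $\eta_Xx_{X,C}\sim\varphi_Am_B$ and $\eta_Yx_{Y,C}\sim\varphi_Bm_A-\varphi_Am_B$, both positive. Also $\Sigma_A\sim m_B$ and $\Sigma_B\sim m_A$. The coefficients therefore have these limits:

| $g_{AX}$ | $g_{AB}$ | $g_{BA}$ | $g_{BX}$ | $g_{BY}$ | $g_{XA}$ | $g_{XB}$ | $g_{YB}$ |
|---|---|---|---|---|---|---|---|
| 0.05 | 0.1 | 18 | $1.27/64$ | $0.038\,(18-1.27/32)$ | 32 | 12.7 | 12.7 |

The limits give $\Lambda_1\approx8.720$, $L_A+L_B\approx10.52$, $\Lambda_0\approx13.868$, $F_+=11.43$ and $F_-=0.0635$. Hence (9) holds for all $\kappa\ge\kappa_0(r,\sigma)$.

## References

[1] C. Camerer and T.-H. Ho, Econometrica **67**, 827 (1999); Y. Sato and J. P. Crutchfield, Phys. Rev. E **67**, 015206 (2003).

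[2] A. J. McKane and T. J. Newman, Phys. Rev. Lett. **94**, 218102 (2005).

[3] T. Galla, *Intrinsic noise in game dynamical learning*, arXiv:0910.4022; *Cycles of cooperation and defection in imperfect learning*, arXiv:1101.4378.

[4] A. J. Bladon and T. Galla, *Learning to play public good games*, arXiv:1107.0878.

[5] C. Hauert, S. De Monte, J. Hofbauer and K. Sigmund, Science **296**, 1129 (2002).

[6] R. J. Deissler, J. Stat. Phys. **40**, 371 (1985).

[7] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra* (Princeton University Press, 2005).

[8] T. Biancalani, F. Jafarpour and N. Goldenfeld, *Giant amplification of noise in fluctuation-induced pattern formation*, arXiv:1606.04916.

[9] D. Fanelli, F. Ginelli, R. Livi, N. Zagli and C. Zankoc, *Noise-driven neuromorphic tuned amplifier*, Phys. Rev. E **96**, 062313 (2017).

[10] S. Nicoletti et al., *Resilience for stochastic systems interacting via a quasi-degenerate network*, arXiv:1904.09844.

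[11] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[12] T. Yoshida, T. Mizoguchi and Y. Hatsugai, *Non-Hermitian topology in rock-paper-scissors games*, arXiv:2109.11127.

[13] A. Hussain, D. Leonte, F. Belardinelli and G. Piliouras, *On the stability of learning in network games with many players*, arXiv:2403.15848.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[15] Y. Guo and W. A. Strauss, Commun. Pure Appl. Math. **48**, 861 (1995).
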